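# Cox regression with a distorted covariate: root-$n$ and locally minimax estimation for distortion functions of any Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cox model when one covariate is recorded only after multiplication by an unknown function of an observed confounder. Liu, Wu, Zhang & Zhou (2020) proved root-$n$ asymptotic normality of a plug-in estimator, assuming a scalar confounder, a twice differentiable distortion function and a covariate with nonzero mean. We construct a root-$n$ asymptotically normal estimator for a confounder of any dimension $d$ and a distortion function of any Hölder order $s>0$, with no restriction on the mean. For $s\le d/4$ we need either light covariate tails or a condition on the censoring. In the setting of Liu et al., the coefficient of the distorted covariate is estimated with strictly smaller variance whenever it is nonzero and the distortion is not constant. We also prove a matching local asymptotic minimax bound. It requires no further assumption for $s>d/4$. Below $d/4$ it holds for a nonzero coefficient under a finite-information condition, except at the points $s=d/(2k)$.

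## 1. Introduction

Clinical and environmental measurements are often recorded on a scale that varies with another characteristic of the subject, such as body mass index. Dividing by this characteristic removes the variation only if the dependence is proportional. Şentürk & Müller (2005) therefore introduced covariate-adjusted regression, in which one observes $\tilde X=\phi(U)X$ in place of $X$. Here $U$ is an observed confounder and $\phi$ is unknown, with $E\phi(U)=1$.

Cui et al. (2009) estimated $\phi$ by smoothing $\tilde X$ against $U$ and fitted a nonlinear model to the calibrated data. Delaigle, Hall & Zhou (2016) removed the requirement $EX\ne0$ in nonparametric regression by smoothing $|\tilde X|$. Zhang & Zhou (2020) studied this calibration and a variance-based one in linear models, and Deng & Zhao (2019) treated longitudinal data.

For censored data, the closest result, and the strongest we know of, is Theorem 1 of Liu et al. (2020). They inserted the calibrated covariate into the partial likelihood. For scalar $U$, twice differentiable $\phi$ and design density, and $EX\neq0$, their limiting covariance can be written as
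$$
\Sigma^{-1}+\gamma_0^2\,\mathrm{Var}\{\phi(U)\}\,\frac{EX^2}{(EX)^2}\,\mathbf e\mathbf e^{\rm T}.\tag{1}
$$
Here $\Sigma$ is the Cox information, $\gamma_0$ is the coefficient of $X$, and $\mathbf e$ is the corresponding unit vector. They left open the cases of several confounders and of $EX=0$, and did not study optimality.

In this paper we improve that theorem in three ways. First, we obtain root-$n$ inference for every dimension and every positive Hölder order, allowing $EX=0$ and a nonsmooth design density. Second, we show that (1) is not optimal. Third, we determine the optimal covariance and attain it. The main observation is that the Cox model itself determines the moments of the error left after calibration. We prove this by showing that a certain differential equation has no admissible solution.

Several ingredients are borrowed. Correcting moment equations by derivatives, with coefficients estimated along with the parameter, is due to Evdokimov & Zeleneev (2023), building on Chesher (1991). They treat small classical errors under a rank condition. We also use the generalized jackknife of Schucany, Gray & Owen (1971) and ridge weighting as in Carrasco & Florens (2000). Our constraints are a form of higher-order orthogonality (Waterman & Lindsay, 1996; Mackey, Syrgkanis & Zadik, 2018). The threshold $d/4$ and lower bounds built from random bumps are familiar from functional and variance estimation (Robins et al., 2009; Shen et al., 2020; Aronow & Lopatto, 2026).

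Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 concludes. Conditions and proofs are in Appendices A and B.

## 2. Cox regression under multiplicative distortion

### 2.1 Model, data and distortion structure

Let $T$ and $C\le\tau$ be the failure and censoring times, $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. With $V=(Z^{\rm T},X)^{\rm T}\in\mathbb R^{p+1}$ and $\theta=(\beta^{\rm T},\gamma)^{\rm T}$, the hazard of $T$ given $V$ is $\lambda_0(t)\exp(\theta_0^{\rm T}V)$. We observe $n$ independent copies of $(U,\tilde X,R)$, where
$$
R=(Z,\tilde T,\Delta),\qquad \tilde X=\phi(U)X,\qquad U\in[0,1]^d,\qquad E\phi(U)=1 .
$$
The function $\phi$ is positive and Hölder of order $s$. Put
$$K=\max\{1,\lfloor d/(2s)\rfloor\},$$
so that $K=1$ exactly when $s>d/4$.

Let $P$ be the law of the undistorted record $W=(X,R)$. We write $w=(x,z,t,\delta)$ for a value of $W$, $v=(z^{\rm T},x)^{\rm T}$, and $Pf=Ef(W)$. Let $w^\eta$ be $w$ with $x$ replaced by $e^\eta x$, and let $D=x\,\partial/\partial x$. Then $\partial_\eta f(w^\eta)=Df(w^\eta)$.

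### 2.2 Corrected calibration method

The tuning parameters $h,m,L,n_0,q$ are given in Section 2.3. If a step below is undefined, the estimator is set to zero.

*Step 1: calibration.* Divide $[0,1]^d$ into cubic cells of side $h$. Fix disjoint small closed cubes in $(0,1)^d$ such that interpolation by polynomials of degree less than $s$ is uniquely solvable at any choice of one point from each cube. Sufficiently small cubes around one such set of points have this property. Place scaled copies of these cubes in every cell.

Using subjects $1,\dots,n_0$, let $\varphi^{(l)}$ be, on each cell, the polynomial that interpolates $|\tilde X_i|^{1/L}$ at the $l$th $U_i$ to fall in each small cube. Let $\omega_1,\dots,\omega_L$ solve the Vandermonde system $\sum_a\omega_a=1$, $\sum_a\omega_aa^{-l}=0$ for $1\le l<L$. For $a=1,\dots,L$, set
$$
\hat\varphi_a=\frac1{am}\sum_{l\le am}\varphi^{(l)},\qquad
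\hat\nu=\frac1{n_0}\sum_{n_0<i\le2n_0}\sum_a\omega_a\hat\varphi_a(U_i)^L,\qquad
\hat\phi_a=\hat\varphi_a^L/\hat\nu .
$$
From now on, sums over subjects run over the last $n_1=n-2n_0$ of them. Their calibrated records are $\hat W_{ia}=(\tilde X_i/\hat\phi_a(U_i),R_i)$, with covariate parts $\hat V_{ia}$.

*Step 2: corrected estimating equations.* List the monomials in $(t/\tau,\tanh z_1,\dots,\tanh z_p,\tanh x)$ by nondecreasing degree as $f_1,f_2,\dots$. Put $\chi(v)=e^{-|v|^2}$, and let $H=(H_1,\dots,H_q)^{\rm T}$ with
$$
H_j(w,w';\theta)=\delta I(t'\ge t)\,e^{\theta^{\rm T}v'}\chi(v)\chi(v')\{f_j(t,v)-f_j(t,v')\}.
$$
For $\vartheta=(\theta,c_2,\dots,c_K)$ let $c(D)=1+\sum_{k=2}^Kc_k(D^k-D)$. With $D'$ acting on $w'$, define
$$
\Phi_n(\vartheta)=\frac1{n_1(n_1-1)}\sum_{i\ne j}\sum_{a,a'}\omega_a\omega_{a'}\,\{c(D)c(D')H\}(\hat W_{ia},\hat W_{ja'};\theta).
$$
Start from $\vartheta^{(0)}=(\tilde\theta,0)$, where $\tilde\theta$ minimizes the convex function
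$$
\sum_{i\ne j}\Delta_iI(\tilde T_j\ge\tilde T_i)\chi(\hat V_{i1})\chi(\hat V_{j1})\exp\{\theta^{\rm T}(\hat V_{j1}-\hat V_{i1})/2\}.\tag{2}
$$
If $|\tilde\gamma|\le1/\log n$, omit the parameters $c_k$ and take $c(D)=1$.

Let $\hat G=-\partial\Phi_n(\vartheta^{(0)})/\partial\vartheta^{\rm T}$, and let $\hat\Omega$ be the average over $i$ of
$$
\Big[\frac1{n_1-1}\sum_{j\ne i}\{H(\hat W_{i1},\hat W_{j1};\tilde\theta)+H(\hat W_{j1},\hat W_{i1};\tilde\theta)\}\Big]^{\otimes2},
$$
where $a^{\otimes 2}=aa^{\rm T}$. Define
$$
\mathsf B(G,\Omega)=\{G^{\rm T}(\Omega+I/q)^{-1}G\}^{-1}G^{\rm T}(\Omega+I/q)^{-1},\qquad \hat{\mathsf B}=\mathsf B(\hat G,\hat\Omega).
$$
Apply the map $\vartheta\mapsto\vartheta+\hat{\mathsf B}\Phi_n(\vartheta)$ to $\vartheta^{(0)}$ a total of $q$ times. Denote the $\theta$-part of the result by $(\check\beta,\check\gamma)$.

*Step 3: scale correction.* Let $b_{2j-1}=f_j$, $b_{2j}=\delta f_j$ and $b=(b_1,\dots,b_q)^{\rm T}$. Put
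$$
\hat G'=\frac1{n_1}\sum_{i,a}\omega_a(b,Db,\dots,D^Kb)(\hat W_{ia}),\qquad
\hat\Omega'=\frac1{n_1}\sum_ib(\hat W_{i1})^{\otimes2}.
$$
Let $\hat{\mathsf B}'=\mathsf B(\hat G',\hat\Omega')$ and $\hat\xi=\mathbf 1^{\rm T}\hat{\mathsf B}'b$, where $\mathbf 1$ is a vector of ones. The proposed estimator is
$$
\hat\theta=(\check\beta^{\rm T},\check\gamma/\hat A)^{\rm T},\qquad
\hat A=\frac1{n_1}\sum_{i,a}\omega_a\hat\phi_a(U_i)\hat\xi(\hat W_{ia}).\tag{3}
$$
Its covariance estimate $\hat{\mathcal V}$ is the $\theta$-block of $\hat{\mathsf B}\hat\Omega\hat{\mathsf B}^{\rm T}$ plus $\hat\gamma^2n_1^{-1}\sum_i\{\hat\phi_1(U_i)-1\}^2\hat\xi(\hat W_{i1})^2\,\mathbf e\mathbf e^{\rm T}$.

### 2.3 Tuning parameter selection

Since $s/d>1/(2K+2)$, we can fix $\alpha>0$ with
$$
\alpha\le\frac1{2K+2},\qquad (1-3\alpha)\frac sd\ge\frac{1+\alpha}{2K+2}.
$$
Take
$$
1/h=\lceil n^{(1-3\alpha)/d}\rceil,\quad m=\lceil n^{2\alpha}\rceil,\quad L=\lceil1/\alpha\rceil,\quad n_0=\lceil n/\log n\rceil,\quad q=\lceil\log n\rceil .
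$$
These choices depend only on $n$, $s$ and $d$.

## 3. Asymptotic properties

Let $\Lambda_0$ be the cumulative baseline hazard, $Y(t)=I(\tilde T\ge t)$, and
$$
M(t)=\Delta I(\tilde T\le t)-\int_0^tYe^{\theta_0^{\rm T}V}d\Lambda_0,\qquad \dot\ell=\int V\,dM .
$$
Put $\mu_t(f)=E\{Y(t)e^{\theta_0^{\rm T}V}f(t,V)\}$ and
$$
g_j(t,v)=\chi(v)\{f_j(t,v)\mu_t(\chi)-\mu_t(\chi f_j)\},\qquad \psi_j(W)=\int g_j(t,V)\,dM(t).
$$
Define the symmetric matrix $\Gamma_K$ and the number $\sigma_K^2$ by
$$
y^{\rm T}\Gamma_Ky=\inf\{P\psi^2:\ \psi\in\mathrm{span}(\psi_j),\ P(\psi\dot\ell)=y,\ PD^k\psi=PD\psi\ \ (2\le k\le K)\},\tag{4}
$$
$$
\sigma_K^2=\inf\{P\xi^2:\ \xi\in\mathrm{span}(b_j),\ PD^k\xi=1\ \ (0\le k\le K)\}.\tag{5}
$$
We show in Appendix B that both infima are finite and that (4) is a quadratic form. Set
$$
\mathcal V_K=\Gamma_K+\gamma_0^2\,\mathrm{Var}\{\phi(U)\}\,\sigma_K^2\,\mathbf e\mathbf e^{\rm T}.
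$$

**Theorem 1.** *Let $d\ge1$ and $s>0$. Assume conditions C1–C4 of Appendix A, and also C5 if $s\le d/4$. Then:*

*(i) $\sqrt n(\hat\theta-\theta_0)\to_d N(0,\mathcal V_K)$ and $\hat{\mathcal V}\to_p\mathcal V_K$.*

*(ii) $\Gamma_1=\Sigma^{-1}$. If $EX\ne0$, then*
$$
\sigma_K^2\le\frac{EX^2-\mathrm{Var}\{E(X\mid R)\}}{(EX)^2},
$$
*and $\mathrm{Var}\{E(X\mid R)\}>0$ whenever $\gamma_0\ne0$.*

The case $d=1$, $s=2$ of Liu et al. has $K=1$. There $\hat\beta$ retains the covariance available from undistorted data. The variance of $\hat\gamma$ lies below that in (1) by at least
$$
\gamma_0^2\,\mathrm{Var}\{\phi(U)\}\,\mathrm{Var}\{E(X\mid R)\}/(EX)^2 .
$$

To state optimality, let $\mathcal N_r$ consist of the models $(\theta',P',p_U',\phi')$ that satisfy C1–C4, $P'x^2\le Px^2+1$ and
$$
|\theta'-\theta_0|+d_{\rm BL}(P',P)+\|p_U'-p_U\|_\infty+\|\phi'-\phi\|_s\le r .
$$
Here $d_{\rm BL}$ is the bounded Lipschitz metric, $p_U$ is the density of $U$, and $\|\cdot\|_s$ is the Hölder norm.

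**Theorem 2.** *Assume C1–C4. If $s\le d/4$, assume also C5, C6, $\gamma_0\ne0$, and that $d/(2s)$ is not an integer. Let the loss $l\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For every $y\in\mathbb R^{p+1}$, the two quantities*
$$
\lim_{r\downarrow0}\liminf_{n\to\infty}\inf_{T_n}\sup_{\mathcal N_r}E\,l\{\sqrt n(T_n-y^{\rm T}\theta')\},\qquad
\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal N_r}E\,l\{\sqrt n\,y^{\rm T}(\hat\theta-\theta')\}
$$
*both equal $E\,l\{N(0,y^{\rm T}\mathcal V_Ky)\}$. The infimum is over all estimators.*

Under these conditions, roughness of $\phi$ affects the constant but not the rate. Each time $s$ falls below one of $d/4,d/6,d/8,\dots$, one more constraint enters (4) and (5).

## 4. Examples

*A normal covariate.* Let $X\sim N(\mu,\sigma^2)$ be independent of $(Z,C)$. Integration by parts shows that C6 holds for every $K$. The functions $\ell_k$ appearing there are polynomials in $X$, $\Delta$ and $\Lambda_0(\tilde T)e^{\theta_0^{\rm T}V}$, all of which have finite moments. In particular,
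$$\ell_1=X(X-\mu)/\sigma^2-1-\gamma_0XM(\tau).$$
For $K=1$ the infimum in (5) is the squared norm of $1+\ell_1/P\ell_1^2$, so
$$
\sigma_1^2=1+\frac1{\mu^2/\sigma^2+2+\gamma_0^2E(\Delta X^2)} .
$$
The corresponding factor in (1) is $1+\sigma^2/\mu^2$. For $\mu=1$ and $\sigma=0.5$, the values simulated by Liu et al., that factor is $5/4$ and ours is at most $7/6$. As $\mu\to0$ that factor diverges, while $\sigma_1^2\le3/2$.

*The threshold $d/4$.* Let there be no $Z$, and take $C=\tau$, $\gamma_0>0$ and $X$ half-normal. Again C5 and C6 hold. Over the $L_2$-closure of $\mathrm{span}(\psi_j)$, problem (4) has a unique minimizer for each $K$. For $K=1$ it is proportional to $\psi=\int\{X-\bar v(t)\}dM$, in the notation of Appendix A. Identity (10) below gives
$$
P(D^2-D)\psi=-\gamma_0Q[2x^2+\gamma_0x^2\{x-\bar v(t)\}]<0,
$$
because $x$ and $x^2$ are positively correlated on $x>0$. This minimizer violates the constraint for $K=2$, so $\Gamma_2>\Gamma_1$. By Theorem 2, the variance $\mathcal V_1$ cannot be attained locally uniformly once $s$ drops below $d/4$.

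## 5. Conclusion

Root-$n$ inference with a distorted covariate in the Cox model requires only a positive Hölder order, whatever the number of confounders. The optimal covariance is given by the two minimum-norm problems (4) and (5).

Some questions remain. The lower bound does not cover $s=d/(2k)$ with $k\ge2$, although Theorem 1 does. For $s\le d/4$ we claim no uniformity near $\gamma_0=0$. The estimator needs a lower bound on $s$. Finally, the results are asymptotic: the jackknife weights can be large, and we have not studied finite-sample performance.

## Appendix A: Regularity conditions

Let $F$ be the law of $U$. Define the finite measure $Q$ by
$$Qg=E\{\Delta g(\tilde T,V)\}=\int\mu_t(g)\,d\Lambda_0(t).$$
Let $Q_t$ be its conditional law of $v$ given $t$, which is proportional to $\mu_t$. Put $\bar v(t)=Q_tv$ and $\Sigma=Q\{v-\bar v(t)\}^{\otimes2}$. Recall the isometry $P(\int g\,dM)^2=Qg^2$, and let
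$$\mathcal M=\Big\{\int g\,dM:\ g\in L_2(Q),\ Q_tg=0\text{ for a.e. }t\Big\}.$$

Let $\mathcal D$ be the span of the products $f(v)a(t,\delta)$, where $a$ is bounded and measurable, $f$ is smooth, and $D^kf\in L_2(P)$ for $0\le k\le K$. It contains $x$ and all $b_j$ and $\psi_j$. The norm $\|\cdot\|_s$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest ones.

- **C1.** $T$ and $C$ are independent given $V$, $C\le\tau<\infty$, and $\Lambda_0(\tau)<\infty$.
- **C2.** $E|V|^2<\infty$ and $\Sigma$ is positive definite.
- **C3.** $U$ is independent of $(V,T,C)$, and $p_U$ is bounded away from zero and infinity on $[0,1]^d$.
- **C4.** $\phi>0$ on $[0,1]^d$, $E\phi(U)=1$ and $\|\phi\|_s<\infty$.
- **C5.** Either (a) $Ee^{c|X|}<\infty$ for all $c$, or (b) $C$ and $X$ are independent given $Z$.
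- **C6.** For $1\le k\le K$ there is $\ell_k\in L_2(P)$ with $PD^kf=P(\ell_kf)$ for all $f\in\mathcal D$.

Conditions C1 and C2 are standard for the Cox model. The independence in C3 is also used in the proof of Liu et al. (2020). Condition C5(a) covers bounded and normal covariates, while C5(b) allows heavy tails. Condition C6 says that the scale information is finite up to order $K$. Theorem 1 does not use it, so there $X$ need not have a density.

## Appendix B: Proofs of asymptotic properties

We prove the expansion of $\hat\theta$ along any sequence of models in $\mathcal N_{r_n}$ with $r_n\to0$, suppressing the index $n$ of the model. If $K\ge2$ and $\gamma_0=0$, we consider only the constant sequence. The symbol $\lesssim$ hides constants that do not depend on $n$.

Write $A_n=o_*(a_n)$ if $\|A_n\|=O_p(a_nn^{-c})$ for some $c>0$. This notation absorbs powers of $\log n$. For bounded $\theta$, any fixed number of derivatives $D$, $D'$, $\partial_\theta$ of $H$ and $b$ is uniformly bounded by a power of $\log n$.

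Put $\rho=n^{-(1+\alpha)/(2K+2)}$. The choices in Section 2.3 give
$$
h^s\le\rho\le n^{-\alpha},\qquad h^d/m\le\rho^2,\qquad h^d/m^2\le\rho^{2K+2}=n^{-1-\alpha}.\tag{6}
$$
We first establish three lemmas.

**Lemma 1.** *Let $\eta_a=\log(\phi/\hat\phi_a)$. Then $\max_a\|\eta_a\|_\infty=O_p(n^{-\alpha/2})$. For $\mathsf w\in\{1,\phi\}$ and every fixed $k\ge1$,*
$$
\sum_a\omega_a\int\mathsf w\,\eta_a^k\,dF=O_p(\rho^{\,k\wedge(K+1)}).\tag{7}
$$

*Proof.* The expected number of the first $n_0$ subjects in a small cube is $\gtrsim n^{3\alpha}/\log n$. By Chernoff's bound, every small cube contains at least $Lm$ of them with probability tending to one. Condition on an allocation of subjects to small cubes with this property. The polynomials $\varphi^{(l)}$ are then independent across cells and i.i.d. in $l$. Their coefficients in rescaled coordinates have bounded moments of order $2L$, because the Lagrange bases are uniformly bounded and $EX^2$ is bounded.

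Let $\varphi=\phi^{1/L}E|X|^{1/L}$ and $\bar\varphi=E\varphi^{(1)}$. The function $\varphi$ is bounded away from zero and has bounded Hölder norm. Interpolation reproduces its Taylor polynomials, so $\|\bar\varphi-\varphi\|_\infty\lesssim h^s$. The Marcinkiewicz–Zygmund inequality gives
$$E\sup_{\rm cell}|\hat\varphi_a-\bar\varphi|^{2L}\lesssim m^{-L}.$$
Hence $\Pr(\|\hat\varphi_a-\bar\varphi\|_\infty>m^{-1/4})\lesssim h^{-d}m^{-L/2}\to0$. So $\eta_a^0=L\log(\varphi/\hat\varphi_a)$ is uniformly $O_p(n^{-\alpha/2})$.

We next prove (7) for $\eta^0_a$. Let $g_u(x)$ be $[L\log\{\varphi(u)/x\}]^k$ times a smooth cutoff in $x/\varphi(u)$ that equals one near 1 and vanishes outside $[1/2,2]$. With probability tending to one, $\eta_a^0(u)^k=g_u\{\hat\varphi_a(u)\}$ for all $u$. Expand $g_u$ about $\bar\varphi(u)$ with a remainder of order $2L$. A central moment of an average of $N$ i.i.d. variables is a polynomial in $1/N$ without constant term. Therefore
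$$
Eg_u\{\hat\varphi_a(u)\}=g_u\{\bar\varphi(u)\}+\sum_{l=1}^{L-1}e_l(u)(am)^{-l}+O(m^{-L}),
$$
uniformly in $u$, with $e_l$ not depending on $a$. The weights $\omega_a$ annihilate the sum and leave $O(h^{sk}+n^{-2})$.

Moreover, $|g_u(x)|\lesssim|x-\varphi(u)|^{k\wedge2}$. Independence across cells gives
$$
\mathrm{Var}\int\mathsf w(u)\,g_u\{\hat\varphi_a(u)\}\,dF(u)\lesssim h^dm^{-(k\wedge2)} .
$$
By (6), this proves (7) for $\eta^0_a$.

Finally, let $\nu=(E|X|^{1/L})^L$. Taylor expansion with a remainder of order $2L$ gives
$$
\hat\nu/\nu=\sum_a\omega_a\int\phi\, e^{-\eta_a^0}dF+O_p(n_0^{-1/2})=1+O_p(\rho).
$$
Since $\eta_a=\eta_a^0+\log(\hat\nu/\nu)$, the binomial theorem completes the proof. ∎

Define the random polynomials
$$
\kappa(D)=\sum_{k=0}^K\frac{D^k}{k!}\sum_a\omega_a\int\eta_a^k\,dF,\qquad
\tilde\kappa(D)=\sum_{k=0}^K\frac{D^k}{k!}\sum_a\omega_a\int\phi\,\eta_a^k\,dF .
$$
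Both have constant term 1. Suppose the first $2L$ derivatives of $f$ are bounded on $[-1,1]$ by a power of $\log n$. Lemma 1 and Taylor's formula, whose remainder involves $\|\eta_a\|_\infty^{2L}=O_p(1/n)$, give
$$
\sum_a\omega_a\int f(\eta_a)\,dF=\{\kappa(\partial_\eta)f\}(0)+o_*(n^{-1/2}).\tag{8}
$$
The same holds with $\phi\,dF$ and $\tilde\kappa$ in place of $dF$ and $\kappa$. For a function of two variables, (8) can be applied to each variable in turn.

We also record some identities. For an independent copy $W'$ of $W$, the formula $Qg=\int\mu_t(g)d\Lambda_0$ gives, at the true parameter,
$$
EH_j(W,W')=0,\qquad EH_j(w,W')+EH_j(W',w)=\psi_j(w),\qquad \partial_\theta EH_j=-Q(g_jv).\tag{9}
$$
Moreover, $\int g\,dM=\delta g(t,v)-e^{\theta_0^{\rm T}v}\int_0^tg(\cdot,v)\,d\Lambda_0$ and $D(e^{\gamma x}g)=e^{\gamma x}(D+\gamma x)g$. So, whenever the terms are integrable,
$$
PD^k\!\int g\,dM=Q[\{D^k-(D+\gamma_0x)^k\}g].\tag{10}
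$$

For $j\le q$, let $G_q$ and $G_q'$ have $j$th rows
$$
\big(P(\psi_j\dot\ell^{\rm T}),\,-P(D^2-D)\psi_j,\dots,-P(D^K-D)\psi_j\big),\qquad (Pb_j,PDb_j,\dots,PD^Kb_j).
$$
Let $\Omega_q=(P\psi_i\psi_j)_{i,j\le q}$ and $\Omega'_q=(Pb_ib_j)_{i,j\le q}$. The next two lemmas concern the fixed model.

**Lemma 2.** *(a) For $f\in\mathcal D$ there are $f^{(i)}\in\mathrm{span}(b_j)$ with $D^kf^{(i)}\to D^kf$ in $L_2(P)$ for $0\le k\le K$.*

*(b) $G_q'$ has full column rank for large $q$.*

*(c) The infimum (5) is unchanged if it is taken over $\mathcal D$.*

*Proof.* (a) Let $\chi_0\in C_c^\infty$ equal one near the origin. For $k\ge1$, the functions $D^k\{\chi_0(v/i)\}$ are uniformly bounded and tend to zero pointwise. We may therefore assume that the factor $f(v)$ has compact support. It is then a smooth function of $(\tanh z_1,\dots,\tanh x)$ on $[-1,1]^{p+1}$, which polynomials approximate in $C^K$. Each $D^k\tanh x$ is bounded, so the approximants and their first $K$ derivatives $D^k$ converge uniformly. The factor $a(t,\delta)$ is an $L_2$-limit of polynomials.

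(b) Suppose $\sum_ka_kPD^kb_j=0$ for all $j$. By (a), the identity extends to $|x|^{\mathrm i\lambda}\chi_0(j^{-1}\log|x|)$ for real $\lambda$. Letting $j\to\infty$ gives
$$
\Big\{\sum_ka_k(\mathrm i\lambda)^k\Big\}E\{|X|^{\mathrm i\lambda}I(X\ne0)\}=0 .
$$
By C2 the expectation is nonzero near $\lambda=0$, so all $a_k$ vanish. The kernels of $G_q'$ thus decrease to $\{0\}$, and they are trivial for large $q$.

(c) Approximate a feasible $\xi\in\mathcal D$ by (a). By (b), the constraints can then be restored exactly by a correction that tends to zero. ∎

**Lemma 3.** *(a) The span of the $\psi_j$ is dense in $\mathcal M$.*

*(b) If $K=1$, or if $\gamma_0\ne0$ and C5 holds, then $G_q$ has full column rank for large $q$.*

*Proof.* Let $\mathsf L$ be either multiplication by a function in $L_2(Q)$, or a differential operator of the form (12) below. Suppose $Q(\mathsf Lg_j)=0$ for all $j$. The operator commutes with multiplication by functions of $t$, and the $f_j$ contain all powers of $t$. Hence, for almost every $t$ and every polynomial $f$ in the hyperbolic tangents,
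$$
Q_t\{\mathsf L(\chi f)\}=a(t)\,Q_t(\chi f),\qquad a(t)=Q_t(\mathsf L\chi)/Q_t\chi .
$$
Applying the uniform approximation in Lemma 2(a) to $f/\chi$, we obtain
$$
Q_t[\{\mathsf L-a(t)\}f]=0\quad\text{for all }f\in C_c^\infty(\mathbb R^{p+1}).\tag{11}
$$

(a) Each $g_j$ satisfies $Q_tg_j=0$. Suppose $g\in L_2(Q)$ is orthogonal to all $g_j$ and $Q_tg=0$. Then (11) gives $g=a(t)$, and so $g=0$.

(b) Suppose $(\dot\theta,a_2,\dots,a_K)$ is annihilated by every row. By (10), $Q(\mathsf Lg_j)=0$ for all $j$, where
$$
\mathsf L=\dot\theta^{\rm T}v+\sum_{k=2}^Ka_k\{(D+\gamma_0x)^k-D^k-\gamma_0x\}.\tag{12}
$$
If all $a_k$ vanish, (11) shows that $\dot\theta^{\rm T}v$ is $Q$-a.e. a function of $t$. Then $\dot\theta=0$ by C2.

Otherwise let $k\ge2$ be the largest index with $a_k\ne0$. For fixed $z$, $\mathsf L$ is an ordinary differential operator in $x$ of order $k-1$. Its leading coefficient is $ka_k\gamma_0x^k$, and its other coefficients are polynomials in $x$ of degree at most $k$. Let $Q_{t,z}$ be the conditional law of $x$ given $(t,z)$. Taking a countable dense family of product test functions in (11) gives, for almost every $(t,z)$,
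$$
\int\{\mathsf L-a(t)\}f\,dQ_{t,z}=0\quad\text{for all }f\in C_c^\infty(\mathbb R).\tag{13}
$$
We show that $Q_{t,z}$ is concentrated at $x=0$, which contradicts C2.

*Under C5(a).* Almost every $Q_{t,z}$ has all exponential moments. Let $f_0\in C_c^\infty$ be supported in $(x_0,\infty)$ with $x_0>0$. Solve $\{\mathsf L-a(t)\}f=f_0$ with $f=0$ on $(-\infty,x_0]$. After division by the leading coefficient, the equation has bounded coefficients on $[x_0,\infty)$. By Gronwall's inequality, $f$ and its first $k-1$ derivatives grow at most exponentially. Cutting off and using dominated convergence, we find that (13) holds for this $f$. Thus $\int f_0\,dQ_{t,z}=0$. The negative half-line is treated in the same way.

*Under C5(b).* Here
$$
Q_{t,z}(dx)\propto\exp(-\lambda e^{\gamma_0x})\,e^{\gamma_0x}P(dx\mid z),\qquad \lambda=\Lambda_0(t)e^{\beta_0^{\rm T}z}.
$$
Under $Q$, $\lambda$ has an atomless law given $z$. So for almost every $z$, (13) holds for infinitely many $\lambda$. A distribution that solves a linear ordinary differential equation with smooth coefficients and nonvanishing leading coefficient is smooth (Hörmander, 1990, Section 3.1). Hence $e^{\gamma_0x}P(dx\mid z)$ has a smooth density $p_z$ on $x\ne0$.

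Suppose $p_z>0$ on an interval. With $\mathsf L^*$ the formal adjoint, consider the ratio
$$
\frac{\mathsf L^*\{p_z\exp(-\lambda e^{\gamma_0x})\}}{p_z\exp(-\lambda e^{\gamma_0x})}.
$$
It is a polynomial in $\lambda$ with leading coefficient $ka_k\gamma_0^kx^ke^{(k-1)\gamma_0x}$. By (13) it is constant in $x$ for infinitely many $\lambda$, so this coefficient is constant on the interval. That is impossible, and hence $p_z=0$. ∎

### Proof of Theorem 1

*Proof of (i).* Assume first that $K=1$ or $\gamma_0\ne0$.

*The weight matrices.* Put $J_q=G_q^{\rm T}(\Omega_q+I/q)^{-1}G_q$ and $\mathsf B=\mathsf B(G_q,\Omega_q)$. Then
$$
y^{\rm T}J_q^{-1}y=\min\{a^{\rm T}\Omega_qa+|a|^2/q:\ G_q^{\rm T}a=y\},
$$
and the minimum is attained at $a=\mathsf B^{\rm T}y$. In the fixed model it is finite for large $q$, by Lemma 3. It decreases in $q$ to the unpenalized infimum over all finitely supported feasible $a$. Thus (4) is a finite quadratic form. Since $y^{\rm T}\mathsf B\Omega_q\mathsf B^{\rm T}y$ lies between that infimum and $y^{\rm T}J_q^{-1}y$, the $\theta$-block of $\mathsf B\Omega_q\mathsf B^{\rm T}$ tends to $\Gamma_K$. Likewise, with $\mathsf B'=\mathsf B(G'_q,\Omega_q')$, the function $\xi^{(n)}=\mathbf 1^{\rm T}\mathsf B'b$ satisfies $P(\xi^{(n)})^2\to\sigma_K^2$.

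Along a sequence of models, the four matrices $G_q,\Omega_q,G_q',\Omega_q'$ converge for each fixed $q$. Indeed, by (9) their entries are expectations of bounded functions of at most three independent records. These functions are Lipschitz in $\theta$, and almost surely continuous because failure times have no atoms. By monotonicity in $q$, the matrices $J_q^{-1}$ remain bounded, and the two limits above become upper bounds for the limits superior. In all cases $\|\mathsf B\|+\|\mathsf B'\|\lesssim\sqrt q$.

*Preliminary estimates.* Normalize (2) as an average. Its population version with undistorted covariates has zero gradient at $\theta_0$, by symmetry. Its Hessian there is
$$
\tfrac14\int E\{Y(t)Y'(t)\chi(V)\chi(V')e^{\theta_0^{\rm T}(V+V')/2}(V-V')^{\otimes2}\}\,d\Lambda_0(t).
$$
This is positive definite by C2 and converges along the sequence of models.

Since $\hat W_{ia}=W_i^{\eta_a(U_i)}$, Lemma 1 and the variance bound for bounded $U$-statistics show that the sample gradient and Hessian differ from these by $o_*(1)$. Third derivatives are bounded, so convexity gives $\tilde\theta-\theta_0=o_*(1)$. In particular, if $\gamma_0\ne0$, the $c_k$ are retained with probability tending to one.

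By the same bounds and (9), each of $\hat G,\hat\Omega,\hat G',\hat\Omega'$ is within $o_*(1)$ of its population counterpart. As $\|(\Omega_q+I/q)^{-1}\|\le q$ and $J_q^{-1}$ is bounded, and similarly for the primed matrices,
$$\hat{\mathsf B}-\mathsf B=o_*(1),\qquad \hat{\mathsf B}'-\mathsf B'=o_*(1).$$

*Two polynomials.* Consider power series whose constant term is $1+O_p(\rho)$ and whose $k$th coefficient is $O_p(\rho^k)$ for each $k\ge1$. This class is closed under products and reciprocals. By Lemma 1 it contains $\kappa(D)$, $\tilde\kappa(D-1)$ and $e^{\eta^*D}$, where $\eta^*=\log\kappa(1)=O_p(\rho)$.

Let $c^*(D)$ and $A^*(D)$ be the truncations at degree $K$ of $e^{\eta^*D}/\kappa(D)$ and $\tilde\kappa(D-1)/\kappa(D)$. Up to polynomials of degree at most $2K$ with coefficients $O_p(\rho^{K+1})=o_*(n^{-1/2})$,
$$
\kappa(D)c^*(D)=\sum_{k\le K}\frac{(\eta^*D)^k}{k!},\qquad \kappa(D)A^*(D)=\tilde\kappa(D-1).\tag{14}
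$$
Setting $D=1$ gives $c^*(1)=1+O_p(\rho^{K+1})$ and $A^*(1)=e^{-\eta^*}+O_p(\rho^{K+1})$. Alter the linear coefficient of $c^*$ so that $c^*(1)=1$; this preserves (14). Since $c^*(0)=1$, we then have $c^*(D)=1+\sum_{k\ge2}c_k^*(D^k-D)$. Put
$$\theta^*=(\beta_0^{\rm T},e^{-\eta^*}\gamma_0)^{\rm T},\qquad \vartheta^*=(\theta^*,c_2^*,\dots,c^*_K).$$

*Expansion of Step 2.* Condition on the first $2n_0$ subjects. By C3, (8), (14) and Taylor's formula, the conditional mean of $\Phi_n(\vartheta^*)$ is
$$
EH(W^{\eta^*},W'^{\,\eta^*};\theta^*)+o_*(n^{-1/2}).
$$
The expectation vanishes by (9), because $W^{\eta^*}$ follows a Cox model with coefficient $\theta^*$.

The kernel of the $U$-statistic $\Phi_n(\vartheta^*)$ differs from $H(W_i,W_j;\theta_0)$ by $o_*(1)$ uniformly. The difference of the two $U$-statistics therefore has conditional mean and standard deviation $o_*(n^{-1/2})$. Let $\mathbb P_n$ average over the last $n_1$ subjects. Hoeffding's decomposition and (9) give
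$$
\Phi_n(\vartheta^*)=\mathbb P_n(\psi_1,\dots,\psi_q)^{\rm T}+o_*(n^{-1/2}).\tag{15}
$$

For small $c>0$, the following holds with probability tending to one. The ball of radius $n^{-c}$ about $\vartheta^*$ contains $\vartheta^{(0)}$. The iteration map has zero derivative at $\vartheta^{(0)}$, so its Lipschitz constant on the ball is at most $n^{-c/2}$. By (15) it moves the centre by at most $n^{-1/2}$ times a power of $\log n$, and so it maps the ball into itself. After $q$ iterations the difference from $\vartheta^*$ is therefore $\hat{\mathsf B}\Phi_n(\vartheta^*)+o_*(n^{-1/2})$. With $\psi^{(n)}$ the $\theta$-part of $\mathsf B(\psi_1,\dots,\psi_q)^{\rm T}$,
$$
(\check\beta^{\rm T},\check\gamma)^{\rm T}=\theta^*+\mathbb P_n\psi^{(n)}+o_*(n^{-1/2}).\tag{16}
$$

*Expansion of Step 3.* Because $\hat{\mathsf B}'\hat G'=I$,
$$
\hat A-A^*(1)=\mathbf 1^{\rm T}\hat{\mathsf B}'\,\frac1{n_1}\sum_i\sum_a\omega_a\big[\hat\phi_a(U_i)b(\hat W_{ia})-\{A^*(D)b\}(\hat W_{ia})\big].
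$$
We have $\hat\phi_a=\phi e^{-\eta_a}$, and the $k$th derivative of $e^{-\eta}Eb(W^\eta)$ at zero is $P(D-1)^kb$. By (8) and (14), the conditional mean of the $i$th summand is
$$P\{\tilde\kappa(D-1)-\kappa(D)A^*(D)\}b+o_*(n^{-1/2})=o_*(n^{-1/2}).$$
That summand differs by $o_*(1)$, uniformly, from the mean-zero vector $\{\phi(U_i)-1\}b(W_i)$. Hence
$$
\hat A=e^{-\eta^*}+\mathbb P_n\{(\phi-1)\xi^{(n)}\}+o_*(n^{-1/2}).\tag{17}
$$

The factor $e^{-\eta^*}$ cancels in $\check\gamma-\gamma_0\hat A$. Thus (16) and (17) yield
$$
\hat\theta-\theta_0=\mathbb P_n\big[\psi^{(n)}(W)-\gamma_0\{\phi(U)-1\}\xi^{(n)}(W)\,\mathbf e\big]+o_*(n^{-1/2}).\tag{18}
$$
The two terms have mean zero, are uncorrelated by C3, and are bounded by a power of $\log n$. Also $n_1/n\to1$. The Lindeberg theorem now gives the limit $N(0,\mathcal V_K)$ in the fixed model. The estimate $\hat{\mathcal V}$ differs from the covariance of the summand in (18) by $o_*(1)$, so it is consistent.

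It remains to treat $K\ge2$ with $\gamma_0=0$. With probability tending to one, the $c_k$ are then omitted. The function $EH(W^\eta,W'^{\,\eta'};\theta_0)$ is antisymmetric in $(\eta,\eta')$, so $\Phi_n(\theta_0)$ has conditional mean exactly zero. The argument above applies with $\Gamma_1$ in place of $\Gamma_K$. By (10), the additional constraints in (4) hold automatically, so $\Gamma_K=\Gamma_1$.

*Proof of (ii).* By Lemma 3(a), $y^{\rm T}\Gamma_1y$ is the minimum of $Qg^2$ subject to $Q_tg=0$ and $Q(gv)=y$. The minimizer is $y^{\rm T}\Sigma^{-1}\{v-\bar v(t)\}$, so $\Gamma_1=\Sigma^{-1}$.

Let $\mu=EX\ne0$. If $f\in\mathcal D$ does not depend on $x$, then $\xi=(x-f+Pf)/\mu$ satisfies the constraints of (5). Let $f$ tend to $E(X\mid R)$ in $L_2(P)$ and use Lemma 2(c). This gives the bound on $\sigma^2_K$.

Now suppose $E(X\mid R)=\mu$ almost surely. Then $X-\mu$ is orthogonal to $\Delta I(|Z|\le c)$ and to $e^{\beta_0^{\rm T}Z}\Lambda_0(\tilde T)I(|Z|\le c)$. In the first relation, replace $\Delta$ by its compensator $e^{\theta_0^{\rm T}V}\Lambda_0(\tilde T)$, and subtract $e^{\gamma_0\mu}$ times the second. For every $c$,
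$$
E\big\{(X-\mu)(e^{\gamma_0X}-e^{\gamma_0\mu})e^{\beta_0^{\rm T}Z}\Lambda_0(\tilde T)I(|Z|\le c)\big\}=0 .
$$
The integrand has constant sign. If $\gamma_0\neq0$, it follows that $x=\mu$ $Q$-a.e., contrary to C2. ∎

### Proof of Theorem 2

Assume $y\neq0$ and write $V_y=y^{\rm T}\mathcal V_Ky$. Along any sequence of models in $\mathcal N_{r_n}$ with $r_n\to0$, expansion (18) holds and the variance in direction $y$ has limit superior at most $V_y$. By a subsequence argument, the second quantity in the theorem is at most $E\,l\{N(0,V_y)\}$. It remains to prove that the first quantity is at least this large.

*Step 1: nuisance scores.* Take bounded functions $a(t)$ and $\mathsf w(V,C)$ with $E\mathsf w=0$. Let $P_\varepsilon$ be the Cox law with coefficient $\theta_0+\varepsilon\dot\theta$, baseline hazard $(1+\varepsilon a)\lambda_0$, and the law of $(V,C)$ multiplied by $1+\varepsilon\mathsf w$.

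When $C$ is also observed, the density is smooth in $\varepsilon$ and has continuous Fisher information, by C2. This implies differentiability in quadratic mean, which is preserved on passing to $W$ (van der Vaart, 1998, Lemmas 7.6 and 25.34). The score is
$$
S_W=\dot\theta^{\rm T}\dot\ell+\zeta,\qquad \zeta=\int a\,dM+E(\mathsf w\mid W).
$$

We claim that the closure of the set of such $\zeta$ contains every mean-zero function orthogonal to $\mathcal M$. It suffices to show that a mean-zero $f\in L_2(P)$ orthogonal to all $\zeta$ lies in $\mathcal M$. Such an $f$ satisfies $E(f\mid V,C)=0$. Write $f=\delta f^1(t,v)+(1-\delta)f^0(t,v)$, and put
$$
\Lambda_v=e^{\theta_0^{\rm T}v}\Lambda_0,\qquad \mathsf k(t,v)=-e^{\Lambda_v(t)}\int_0^tf^1e^{-\Lambda_v}\,d\Lambda_v .
$$
The condition says that $f^0(C,V)=\mathsf k(C,V)$. For $g=f^1-\mathsf k$ we have $d\mathsf k=-g\,d\Lambda_v$, and hence $f=\int g\,dM$. Given $(V,C)$, this integral is a martingale closed by $f$, so $Qg^2=Pf^2<\infty$. Orthogonality to every $\int a\,dM$ gives $Q_tg=0$, which proves the claim.

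*Step 2: the least favourable direction.* Under C6, the constraints in (4) and (5) are continuous in $L_2(P)$, and $P\ell_k=0$. By Lemmas 2 and 3, the infima are minimum-norm problems in $\mathcal M$ and $L_2(P)$ respectively. By the projection theorem, their solutions have the form
$$
\psi^*=\dot\theta^{\rm T}\dot\ell+\zeta^*+\sum_{k=1}^Ka_k\ell_k,\qquad \xi^*=1+\sum_{k=1}^Ka_k'\ell_k ,
$$
where $\zeta^*\perp\mathcal M$, $P\zeta^*=0$ and $\sum_ka_k=0$. The constraints give
$$y^{\rm T}\Gamma_Ky=y^{\rm T}\dot\theta,\qquad \sigma_K^2=1+\sum_ka_k' .$$

If $K=1$ and C6 fails, the functional $f\mapsto PDf$ is unbounded on $\mathcal D$. Choose $f^{(i)}\to0$ in $L_2(P)$ with $PDf^{(i)}=1$. The feasible functions $1+f^{(i)}-Pf^{(i)}$ show that $\sigma_1^2=1$. The formulas above then hold with $a_1=a_1'=0$, and $\ell_1$ is never used.

Define
$$
S_U(u)=-\gamma_0(\mathbf e^{\rm T}y)\{\phi(u)-1\},\qquad c_k(u)=a_k+a_k'S_U(u),
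$$
$$
S=S_U(U)+S_W(W)+\sum_kc_k(U)\ell_k(W),
$$
where $S_W$ uses the above $\dot\theta$ and a nuisance score $\zeta$. By Step 1 we can let $\zeta\to\zeta^*$. Then $S\to\psi^*+S_U\xi^*$ in $L_2$, so $ES^2\to V_y$. Fix $\zeta$ for now, and note that
$$
S_U+\sum_kc_k=\sigma_K^2S_U .\tag{19}
$$

*Step 3: a prior.* Divide $[0,1]^d$ into new cells with centres $u_j$ and side $h\asymp n^{-\alpha'}$. Here $0<\alpha'<1/(2Ks)$, and also $\alpha'>1/d$ if $K\ge2$. This is possible because in that case $K<d/(2s)$. Let $0\le B\le1$ be smooth, vanish near the cell boundaries, and equal one at distance more than $h/\log n$ from them. Choose it with derivatives of order $i$ of size $O\{(\log n/h)^i\}$.

Let $\pi$ be the centred logistic density with scale $\varsigma=n^{-1/(2K)}\log n$. Fix $\varrho\in\mathbb R$, put $\varepsilon=\varrho/\sqrt n$, and set
$$
\varpi_j=\sum_{k=1}^Kc_k(u_j)(-1)^k\pi^{(k)}/\pi .
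$$
Since $|\pi^{(k)}|\lesssim\varsigma^{-k}\pi$, we have $\|\varepsilon\varpi_j\|_\infty\lesssim1/\log n$. For the functions $f$ used below, integration by parts gives
$$
\int f\varpi_j\pi=\sum_kc_k(u_j)\int f^{(k)}\pi .\tag{20}
$$

Draw independent $\eta_j$ with densities $(1+\varepsilon\varpi_j)\pi$, and let $\eta(u)=B(u)\eta_j$ on cell $j$. Given these, generate $U\sim(1+\varepsilon S_U)F$ and $W\sim P_\varepsilon$ independently, and put $\tilde X=\phi(U)e^{\eta(U)}X$. With $\bar\phi=\int\phi e^\eta(1+\varepsilon S_U)\,dF$, this is a model of Section 2.1. Its covariate is $\bar\phi X$, and
$$
\phi'=\phi e^\eta/\bar\phi,\qquad \theta'=\big((\beta_0+\varepsilon\dot\beta)^{\rm T},\ (\gamma_0+\varepsilon\dot\gamma)/\bar\phi\big)^{\rm T}.
$$

We have $\mathrm{Var}\,\bar\phi\lesssim h^d\varsigma^2=o(1/n)$. Applying (20) to $f(\eta)=e^{B(u)\eta}$ and using (19),
$$
\bar\phi=m_n+\varepsilon\sigma_K^2\int\phi S_U\,dF+o_p(n^{-1/2}),
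$$
where $m_n\to1$ is deterministic and does not depend on $\varrho$. Consequently
$$
y^{\rm T}\theta'=t_n+\varepsilon V_y+o_p(n^{-1/2}),\tag{21}
$$
with $t_n$ deterministic and independent of $\varrho$.

Also $\max_j|\eta_j|=O_p(\varsigma\log n)$. Since $\alpha's<1/(2K)$, this gives $\|\eta\|_s\to_p0$. So for every $r>0$ the model lies in $\mathcal N_r$ with prior probability tending to one.

*Step 4: comparison with a regular experiment.* Let $S_{W,n}$ and $\ell_{k,n}$ be $S_W$ and $\ell_k$, truncated at $\pm\log n$ and centred. The squared Hellinger distance between $P_\varepsilon$ and $(1+\varepsilon S_{W,n})P$ is $o(1/n)$. We may therefore use the latter law in the mixture of Step 3, at a total variation cost of $o(1)$.

Define a reference experiment as follows. Draw $U\sim(1+\varepsilon S_U)F$ and, given $U$, draw $W$ from $\{1+\varepsilon S_n(U,\cdot)\}P$, where
$$S_n(u,\cdot)=S_{W,n}+\sum_kc_k(u)\ell_{k,n}.$$
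Draw the $\eta_j$ independently from $\pi$, which does not involve $\varrho$, and form $\tilde X$ as before. With all $(U_i,W_i)$ and $\eta_j$ revealed, this experiment is locally asymptotically normal in $\varrho$ with information $ES^2$. We show that its law for the observed data is within $o(1)$ of the mixture in total variation.

The $U_i$ have the same law in both experiments, so condition on them. The cells are then independent. Let cell $j$ contain $N_j$ subjects, and put $o_j=N_j\log^2n/n$. Then
$$E\sum_jo_j^2\lesssim(n^{-1}+h^d)\log^4n\to0,$$
so we may assume that all $o_j\le1$. Relative to $\pi\otimes P^{N_j}$, the two laws of the latent variables in cell $j$ have densities
$$
\mathcal L=(1+\varepsilon\varpi_j)\prod_i\{1+\varepsilon S_{W,n}(W_i)\},\qquad \mathcal L'=\prod_i\{1+\varepsilon S_n(U_i,W_i)\}.
$$
The densities of the observed data are $\bar E\mathcal L$ and $\bar E\mathcal L'$. Here $\bar E$ is conditional expectation under $\pi\otimes P^{N_j}$ given $(W_i^{B(U_i)\eta_j})_i$.

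With $\ell_0=1$, we have
$$
\bar E\varpi_j=\bar E\sum_kc_k(u_j)\sum_{\sum_ik_i=k}\frac{k!}{\prod_ik_i!}\prod_iB(U_i)^{k_i}\ell_{k_i}(W_i).\tag{22}
$$
To verify this, multiply $\varpi_j$ by $\prod_if^{(i)}(W_i^{B(U_i)\eta_j})$, where the $f^{(i)}\in\mathcal D$ have compact support in $v$. Apply (20), Leibniz's rule and C6, noting that $D$ commutes with dilations. Such products determine finite signed measures, so (22) follows.

The terms of (22) with a single nonzero $k_i$ sum to $\sum_{i,k}c_k(u_j)B(U_i)^k\ell_k(W_i)$. Other terms occur only if $K\ge2$ and $N_j\ge2$, and their sum has second moment $\lesssim N_j^{2K}$.

Each of the two products in $\mathcal L$ and $\mathcal L'$ differs from one plus its linear term by $O(o_j^2)$ in mean square. The cross term $\varepsilon\varpi_j[\prod_i\{1+\varepsilon S_{W,n}(W_i)\}-1]$ has mean square $\lesssim N_j/(n\log^2n)$. Burkholder's inequality gives $E(\mathcal L'-1)^4\lesssim o_j^2$. Finally, for $x,x'\ge0$,
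$$(\sqrt x-\sqrt{x'})^2\le2(x-x')^2+16(x'-1)^4,$$
as one sees by separating the cases $x'\ge1/2$ and $x'<1/2$.

By these bounds and Jensen's inequality, the squared Hellinger distance in cell $j$ is at most a constant times
$$
o_j^2+\frac{N_j}{n\log^2n}+\frac1n\sum_{i,k}P\{c_k(u_j)B(U_i)^k\ell_k-c_k(U_i)\ell_{k,n}\}^2+\frac{N_j^{2K}}nI(K\ge2,\,N_j\ge2).
$$
Sum over $j$ and take expectations. The first two terms contribute $o(1)$. So does the third, because the $c_k$ are uniformly continuous, $B\to1$ in measure, and $\ell_{k,n}\to\ell_k$ in $L_2(P)$. When $K\ge2$ we have $nh^d\to0$, and the fourth term contributes $\lesssim n^{-1}h^{-d}(nh^d)^2\to0$. Squared Hellinger distance is subadditive over products, so the comparison is proved.

*Step 5: conclusion.* Let $\mathcal I\subset\mathbb R$ be finite. The loss is bounded and uniformly continuous. By (21) and Step 4, the maximal risk of any $T_n$ over $\mathcal N_r$ is at least
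$$
\max_{\varrho\in\mathcal I}E^{\rm ref}_\varrho\,l\{\sqrt n(T_n-t_n)-\varrho V_y\}-o(1).
$$
The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) applies to the reference experiment, which is locally asymptotically normal with information $ES^2$. It states that the supremum over finite $\mathcal I$ of the limit inferior of this maximum is at least $E\,l\{N(0,V_y^2/ES^2)\}$. Letting $\zeta\to\zeta^*$ gives $ES^2\to V_y$, which completes the proof. ∎
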